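# Legendre Q-Learning and the Limits of Linear Value Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce Legendre Q-learning (LQL), an algorithm for controlling many resources with known concave rewards under an unknown exogenous process. Instead of approximating the optimal value function, LQL approximates the gradient of its Legendre transform. If this one function lies in the span of the features, LQL runs in polynomial time and has optimal $O(\sqrt N)$ regret on a single trajectory of length $N$. It needs no simulator, mixing, coverage or Bellman completeness, and approximation error is not amplified. We also show that the conventional parametrization admits no such guarantee. Under the noisy XOR assumption, no polynomial-time algorithm learns a near-optimal policy when the optimal value function is exactly linear, even for fleet repositioning. This obstacle is purely computational: an inefficient version of LQL has optimal regret for any finite class of value functions.

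## 1. Introduction

In many applications of reinforcement learning (RL), the effect of a decision is known and only the outside world has to be learned. A retailer knows how orders change its stock but cannot predict demand. A fleet operator knows where its cars will go but not what the trips will be worth. El Shar and Jiang (2020) used this structure in lookahead-bounded Q-learning (LBQL), which guides Q-learning with information relaxation bounds. They proved asymptotic convergence for tabular problems with i.i.d. noise, and left function approximation open.

Function approximation raises a well-known difficulty. One would like to assume only *realizability*: the features describe the optimal solution. Bootstrapping, however, passes through many suboptimal solutions, and it can diverge even when realizability holds exactly (Tsitsiklis and Van Roy, 1996). Efficient algorithms therefore typically rely on a closure property such as Bellman completeness.

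This paper asks whether known dynamics make realizability sufficient for efficient learning. The answer depends on which function is parametrized. A value function says what a given stock is worth. The gradient of its Legendre transform says which stock to hold at a given price. For concave problems the two carry the same information about optimal decisions, but they behave very differently under linear approximation.

**Main Contributions.**

1. We propose LQL, a temporal-difference method on the Legendre transform. With linear features it runs in polynomial time, and its regret is $O(\sqrt N)$ plus the cumulative approximation error, with coefficient one. The number of resources, the number of features and the discount factor enter only through norm bounds (Theorem 1).
2. For any finite class $\mathcal F$ containing the optimal value function, a variant has regret $O(\sqrt{N\log|\mathcal F|})$. This covers every finite system with a known transition function, with no dependence on its number of states. Both bounds are optimal up to constants (Theorems 1 and 2).
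3. Assuming that noisy XOR is hard, exact linear realizability of the value function does not permit polynomial-time learning. For repositioning with a fixed discount factor, each fixed number of stations admits a polynomial algorithm, but the exponent must grow with that number (Theorems 3 and 4).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents LQL, Section 5 treats linear value functions, and Section 6 concludes. Proofs are in Appendix A.

## 2. Related Literature

Wan et al. (2024) and Maran et al. (2026) give regret bounds for finite MDPs with exogenous inputs. In episodic problems one can also replay each candidate policy on the observed inputs (Ng and Jordan, 2000; Sinclair et al., 2023). This uses data efficiently, but it requires resets and a search over policies.

The closest work is that of Liang et al. (2026), who combine known dynamics, Markov inputs and linear value approximation. Their analysis uses anchor states and conditions on how the dynamics transport the features, and their regret grows with the number of exogenous states. Core states play a similar role in the planner of Shariff and Szepesvári (2020). Theorem 3 shows that some assumption beyond realizability is necessary for linear values, while Theorem 1 shows that none is needed for linear conjugates.

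For general MDPs, linear realizability is insufficient both statistically (Weisz et al., 2021) and computationally (Kane et al., 2022). Those constructions hide good behavior among exponentially many actions or controllable states. Ours has a constant number of stations and requires no exploration. Cryptographic lower bounds in a similar spirit appear in Daniely and Vardi (2021) and Golowich et al. (2024).

Prices on information go back to Rockafellar and Wets (1976); see also Brown et al. (2010) and Brown and Smith (2014). Conjugate Bellman recursions are used for planning by Leclère et al. (2020). Yang and Boyd (2023) fit value gradients, and Maggiar (2026) uses conjugates to fit advantage surrogates. Our price-setting step applies the idea of defensive forecasting (Vovk et al., 2005; Foster and Hart, 2021), with averaging in place of a fixed point, as in Zhang et al. (2025). The new ingredient is Proposition 1, which bounds the regret of the controller by a single linear test of its price forecasts.

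## 3. Background

### 3.1 MDP Model

A state is a pair $s=(x,e)$. The resource vector $x$ lies in a compact convex set $X\subset\mathbb R^n$. The exogenous state $e$ follows a Markov chain with an **unknown** kernel, unaffected by the actions. Its state space is countable, which serves only to avoid measurability questions. Since $e_t$ may be the whole history, arbitrary dependence and nonstationarity are allowed.

The action is the next resource vector: $x_{t+1}=a_t$. It must satisfy $(x_t,a_t)\in Z(e_t)$, where $Z(e)\subseteq X\times X$ is compact and convex and offers an action at every $x$. The reward $r(x,a,e)$ is uniformly bounded, and is continuous and concave on $Z(e)$. Both $Z$ and $r$ are known.

For a discount factor $\gamma\in(0,1)$, the optimal values are the unique bounded solution of

$$
V^*(x,e)=\sup_{a:(x,a)\in Z(e)}\{r(x,a,e)+\gamma W^*(a,e)\},\qquad W^*(a,e)=\mathbf E[V^*(a,e')\mid e].\tag{1}
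$$

Since $Q^*=r+\gamma W^*$, the post-decision value $W^*$ is the unknown part of the optimal action-value function. The learner sees one trajectory, and its regret is

$$
\mathrm{Reg}_N=\sum_{t=1}^N\Delta_t,\qquad \Delta_t=V^*(s_t)-Q^*(s_t,a_t)\ge0.
$$

In expectation this equals $\sum_t[(1-\gamma)V^*(s_t)-r(x_t,a_t,e_t)]$ plus the boundary term $\gamma[V^*(s_1)-V^*(s_{N+1})]$. We write $\mathbf E_t$ for expectation given $e_1,\dots,e_t$. Norms and projections $\Pi$ are Euclidean unless stated otherwise.

### 3.2 Information Relaxation Duality

LQL only solves one-period problems in which the outgoing resources are valued at a price $q$.

**Assumption 1.** There is a known compact convex set $P\subset\mathbb R^n$ with the following property. Given $(x,e)$ and $q\in P$, a routine $\mathrm{Solve}(x,q,e)$ returns a feasible action $a$ and a multiplier $p\in P$ such that

$$
r(y,b,e)+\gamma\langle q,b\rangle\le r(x,a,e)+\gamma\langle q,a\rangle+\langle p,y-x\rangle\quad\text{for all }(y,b)\in Z(e).\tag{2}
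$$

Thus $a$ solves a one-period concave program, and $p$ is the marginal value of the incoming resources. The natural scale of the problem is

$$
C=\max\{\langle p,x-y\rangle: p\in P,\ x,y\in X\}.
$$

Assumption 1 is a Lipschitz condition. Suppose that for all $(x,a)\in Z(e)$ and $y\in X$ there is $(y,b)\in Z(e)$ with $\|b-a\|\le\|y-x\|$ and $r(y,b,e)\ge r(x,a,e)-L_0\|y-x\|$. Then the one-period value is concave and $(L_0+\gamma\|q\|)$-Lipschitz in $x$, so $P$ can be the ball of radius $L_0/(1-\gamma)$. If $b=a$ always works, radius $L_0$ suffices.

To see the link with information relaxation, let $(a_t,p_t)=\mathrm{Solve}(x_t,q_t,e_t)$. Summing (2) along any feasible sequence $(b_t)$ with $b_0=x_1$ gives

$$
\sum_{t\ge1}\gamma^{t-1}\big[r(b_{t-1},b_t,e_t)-r(x_t,a_t,e_t)\big]\le\sum_{t\ge1}\gamma^t\langle p_{t+1}-q_t,\,b_t-a_t\rangle .
$$

So the realized trajectory solves the perfect-information problem with a linear penalty. If $q_t=\mathbf E_tp_{t+1}$, this penalty is dual feasible and the policy is optimal. We cannot estimate that conditional expectation, because $e_t$ may never recur. It will be enough to match it in one direction.

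**Example 1 (Repositioning).** A unit fleet is spread over $n$ stations, so $X$ is the simplex. Moving a unit from $\sigma$ to $\tau$ earns $c(\sigma,\tau,e)\in[-c_{\max},c_{\max}]$. Some moves may be forbidden, provided each station has an allowed move. The reward $r(x,a,e)$ is the value of the best transport plan from $x$ to $a$.

Here Solve sets $p(\sigma)=\max_\tau\{c(\sigma,\tau,e)+\gamma q(\tau)\}$ and moves the fleet along the maximizers. We can take $P=\{\|q\|_\infty\le c_{\max}/(1-\gamma)\}$, so $C\le2c_{\max}/(1-\gamma)$. Both $V^*$ and $W^*$ are linear in the fleet, and we write $V^*(\sigma,e)$ and $W^*(\sigma,e)$ for their coefficients.

This example contains every finite system $s'=f(s,a,w)$ with known $f$ and observed $w$. Take the state-action pairs as stations and include $w$ in $e$. A single system that moves at random according to the transport plans has the same expected regret as the fleet.

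### 3.3 The Conjugate Value Function

The Legendre transform of $W^*$ is

$$
W^\circ(q,e)=\sup_{a\in X}\{W^*(a,e)-\langle q,a\rangle\}.
$$

A maximizer is the ideal stock at price $q$, and it equals $-\nabla_qW^\circ$ wherever that gradient exists. We call any function $u(q,e)\in\mathbb R^n$ a *target function*, and define its error by

$$
\varepsilon_u(e)=\sup_{p,q\in P}\big\{W^\circ(q,e)-W^\circ(p,e)-\langle p-q,u(q,e)\rangle\big\}\ge0.\tag{3}
$$

**Lemma 1.** We have $\varepsilon_u(e)\le2\eta$ in either of the following cases.

(i) $u=-\nabla_q\widehat W$, where $\widehat W(\cdot,e)$ is convex, differentiable, and within $\eta$ of $W^\circ(\cdot,e)$ on $P$.

(ii) $u(q,e)$ maximizes $W(a,e)-\langle q,a\rangle$ over $X$, where $W(\cdot,e)$ is within $\eta$ of $W^*(\cdot,e)$ on $X$.

## 4. QL in the Conjugate Domain

Each period of LQL has three steps.

1. Adjust the price until the stock supplied by the one-period problem matches the current target on average.
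2. Take the average of the actions found along the way.
3. One period later, raise the target if the realized marginal value exceeded the price, and lower it otherwise.

### 4.1 The Algorithm

Let $u_\theta(q,e)=\Psi(q,e)\theta$, where the known feature matrix $\Psi(q,e)\in\mathbb R^{n\times d}$ has operator norm at most one and $\theta\in\Theta=\{\|\theta\|\le B\}$. Suppose $\|p\|\le L$ on $P$ and $\|x\|\le D$ on $X$.

> **Algorithm 1: Legendre Q-Learning**
>
> Set $\theta_1=\theta_2=0$, $J=N$, $\alpha=B/(L\sqrt{2N})$ and $\beta=2L/((B+D)\sqrt J)$.
>
> For $t=1,\dots,N$:
>
> 1. Observe $e_t$, set $u_t=u_{\theta_t}$, and start from a fixed $q_{t,1}\in P$. For $j=1,\dots,J$, compute
> $$(a_{t,j},p_{t,j})=\mathrm{Solve}(x_t,q_{t,j},e_t),\qquad q_{t,j+1}=\Pi_P\big[q_{t,j}+\beta\,(u_t(q_{t,j},e_t)-a_{t,j})\big].$$
> 2. Take the action $a_t=\frac1J\sum_ja_{t,j}$ and set $p_t=\frac1J\sum_jp_{t,j}$.
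> 3. If $t\ge2$, set
> $$\theta_{t+1}=\Pi_\Theta\Big[\theta_{t-1}+\frac\alpha J\sum_j\Psi(q_{t-1,j},e_{t-1})^\top(p_t-q_{t-1,j})\Big].$$

Feedback arrives one period late, so odd and even periods keep separate weights, as in Weinberger and Ordentlich (2002). The total cost is $O(N^2)$ calls to Solve, feature evaluations and projections.

**Example 2 (Newsvendor).** Let $X=[0,1]$ and $r(x,a,e)=\min\{x,w\}-ca$, where $e$ contains covariates and the demand $w\in[0,1]$. The ideal stock at price $q$ is the conditional $(1-q)$-quantile of the next demand. A linear target function is therefore a linear quantile model (Ban and Rudin, 2019). Here $p_{t+1}=\mathbf 1\{w_{t+1}>a_t\}$, so Step 3 uses the residual of quantile regression. When stock carries over between periods, $p_{t+1}$ also depends on the next period's prices, and the update bootstraps.

### 4.2 Analysis of Regret

For a target function $u$, define the affine *gain*

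$$
\ell_t(u)=\frac1J\sum_{j=1}^J\big\langle p_{t+1}-q_{t,j},\;u(q_{t,j},e_t)-a_{t,j}\big\rangle .
$$

The next proposition holds however the prices $q_{t,j}\in P$ are computed from the observed history.

**Proposition 1 (Regret Is a Linear Test).** Under Assumption 1, every bounded target function $u$ satisfies

$$
\mathbf E\,\mathrm{Reg}_N\le\gamma\Big(2C+\sum_{t<N}\mathbf E\big[\ell_t(u)+\varepsilon_u(e_t)\big]\Big).
$$

The price forecasts may thus be badly wrong, provided their errors pass the test defined by the true target function. This is why no closure property is needed. The price adjustment passes the test defined by the current estimate.

**Lemma 2 (Market Clearing).** Suppose $\operatorname{diam}P\le\Lambda$, $\|u_t(q,e)-a\|\le A$ for all $q\in P$ and $a\in X$, and $\beta=\Lambda/(A\sqrt J)$. Then $\ell_t(u_t)\le\Lambda A/\sqrt J$.

What remains is to make $\sum_t[\ell_t(u)-\ell_t(u_t)]$ small, which is an online linear optimization problem. Step 3 solves it by gradient ascent, and any other online learner can be substituted.

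**Theorem 1 (Regret of LQL).** Under Assumption 1, the following hold for every exogenous process.

(i) For every $\theta\in\Theta$, Algorithm 1 satisfies

$$
\mathbf E\,\mathrm{Reg}_N\le 6L(B+D)\sqrt N+\sum_{t<N}\mathbf E\,\varepsilon_{u_\theta}(e_t).
$$

(ii) Let $\mathcal F$ be a finite class of functions $W(a,e)$, upper semicontinuous in $a$. With exponential weights in place of Step 3 and suitable $J$ and $\beta$, every $W\in\mathcal F$ satisfies

$$
\mathbf E\,\mathrm{Reg}_N\le4C\sqrt{N\ln|\mathcal F|}+3C+2\sum_{t<N}\mathbf E\sup_{a\in X}|W(a,e_t)-W^*(a,e_t)|.
$$

The approximation needs to be good only on average over the exogenous states that occur. Neither the statistical term nor the approximation term can be improved by more than a constant factor when $\gamma\ge1/2$.

**Theorem 2 (Optimality).** There are problems with $X=P=[-1,1]$ for which the following hold.

(i) For each $m\le N$, there is a family that is exactly realizable both with $B=\sqrt{2m}$ and with $|\mathcal F|=2^m$, on which every algorithm has worst-case expected regret at least $\gamma\sqrt{mN}/6$.

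(ii) For each $\eta\in(0,1]$, there is a family in which $W^*$ is uniformly within $\eta$ of one known function, on which every algorithm has worst-case expected regret at least $\gamma\eta N$.

## 5. QL with Linear Value Functions

Now make the conventional assumption for the repositioning problem of Example 1:

$$
c_{\max}\le2,\qquad W^*(\sigma,e)=\langle\phi(\sigma,e),\theta^*\rangle,\qquad\|\phi\|\le1,\qquad\theta^*\in\mathbb R^d.\tag{4}
$$

Both the post-decision value and its marginal values are then exactly linear in known features. If $\theta^*\in\{\pm1\}^d$, Theorem 1(ii) gives regret $O(\sqrt{dN}/(1-\gamma))$ in exponential time. We show that this cannot be made efficient.

Fix a uniform secret $z\in\{\pm1\}^m$. A *noisy $k$-XOR sample* is a uniform tuple $(i_1,\dots,i_k)\in[m]^k$ with the label $\nu z_{i_1}\cdots z_{i_k}$, where $\nu$ is an independent sign of mean $\rho$. A *null sample* has a uniform label instead.

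**Assumption 2 (Noisy XOR).** For every $c$ there are an odd $k$ and $\rho\in(0,1)$ such that, for all large $m$, no circuit of size $m^c$ distinguishes a list of noisy $k$-XOR samples from a list of null samples with advantage $1/m$.

This is a standard assumption, also known as sparse learning parity with noise (Feige, 2002; Alekhnovich, 2003). Known polynomial-time attacks need about $m^{k/2}$ samples, and there are matching lower bounds for statistical algorithms (Feldman et al., 2015).

**Theorem 3 (Hardness of Linear Values).** Fix $\gamma\in(0,1)$ and suppose Assumption 2 holds. For every $c$ there are $n$ and $\epsilon>0$ with the following property. No algorithm with total running time $d^c$ achieves $\mathbf E\,\mathrm{Reg}_N\le\epsilon N$, for all large $d$ and an $N=N(d)$ of its choice, on all $n$-station problems satisfying (4) with $\theta^*\in\{\pm1\}^d$.

In particular, no algorithm reaches average regret $\epsilon$ in time $\mathrm{poly}(n,d,1/\epsilon)$.

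In the hard problem, the agent guesses some hidden bits and is owed the correlation between its guess and the truth. This debt is linear in the secret. Almost all of it can be paid by checking noisy XORs of the guess, which reveals nothing to an efficient learner. To pay the small remainder exactly, the environment encrypts the relevant bits under a new secret. An optimal agent decrypts them by guessing new hidden bits, which creates a debt of the original form. The secret is exposed only at the end of a long chain, which the learner almost never sees.

The order of the quantifiers in Theorem 3 cannot be reversed.

**Theorem 4 (Quasi-Polynomial Upper Bound).** Suppose (4) holds with $\|\theta^*\|\le B$, and let $H=2/(1-\gamma)$. For every $\epsilon\in(0,1)$, a variant of LQL achieves $\mathbf E\,\mathrm{Reg}_N\le\epsilon N$ with $N$ and running time at most $\big(nd(B+H)/\epsilon\big)^{O(H\log 2n)}$.

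## 6. Conclusion

For concave problems with known dynamics, linear realizability of the conjugate gradient gives efficient learning at the optimal rate. Linear realizability of the value function does not give efficient learning at all, unless noisy XOR is easy. Theorem 3 is the only result that uses a complexity assumption.

The two realizability conditions are different, and features chosen for one need not suit the other. Designing good conjugate features and testing LQL numerically remain to be done. Another open direction is to allow censored observations of the exogenous process.

## References

- Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.
- Ban, G.-Y. and Rudin, C. (2019). The big data newsvendor. *Operations Research*.
- Bellare, M., Coppersmith, D., Håstad, J., Kiwi, M. and Sudan, M. (1996). Linearity testing in characteristic two. *IEEE Trans. Inf. Theory*.
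- Brown, D. and Smith, J. (2014). Information relaxations, duality, and convex stochastic dynamic programs. *Operations Research*.
- Brown, D., Smith, J. and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research*.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*.
- Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*.
- El Shar, I. and Jiang, D. (2020). Lookahead-bounded Q-learning. *ICML*.
- Feige, U. (2002). Relations between average case complexity and approximation complexity. *STOC*.
- Feldman, V., Perkins, W. and Vempala, S. (2015). On the complexity of random satisfiability problems with planted solutions. *STOC*.
- Foster, D. P. and Hart, S. (2021). Forecast hedging and calibration. *J. Political Economy*.
- Golowich, N., Moitra, A. and Rohatgi, D. (2024). Exploration is harder than prediction. *FOCS*.
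- Kane, D., Liu, S., Lovett, S. and Mahajan, G. (2022). Computational-statistical gaps in reinforcement learning. *COLT*.
- Leclère, V., Carpentier, P., Chancelier, J.-P., Lenoir, A. and Pacaud, F. (2020). Exact converging bounds for stochastic dual dynamic programming via Fenchel duality. *SIAM J. Optimization*.
- Liang, H., Cheng, J., Sinclair, S. and Du, Y. (2026). Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694.
- Maggiar, A. (2026). Learning advantage function surrogates via convex conjugate matching. arXiv:2611.20199.
- Maran, D., Salaorni, D. and Restelli, M. (2026). Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862.
- Ng, A. and Jordan, M. (2000). PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*.
- Rockafellar, R. T. and Wets, R. (1976). Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Math. Programming Study*.
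- Shariff, R. and Szepesvári, C. (2020). Efficient planning in large MDPs with weak linear function approximation. *NeurIPS*.
- Sinclair, S. et al. (2023). Hindsight learning for MDPs with exogenous inputs. *ICML*.
- Tsitsiklis, J. and Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*.
- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
- Wan, J., Sinclair, S., Shah, D. and Wainwright, M. (2024). Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557.
- Weinberger, M. and Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*.
- Weisz, G., Amortila, P. and Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- Yang, A. and Boyd, S. (2023). Value-gradient iteration with quadratic approximate value functions. arXiv:2307.07086.
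- Zhang, B. H. et al. (2025). Expected variational inequalities. *ICML*.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A. Proofs

We use the standard bound for projected gradient ascent (Zinkevich, 2003). If $v_{i+1}=\Pi_{\mathcal K}[v_i+\eta g_i]$ on a closed convex set $\mathcal K$, then every $v\in\mathcal K$ satisfies

$$
\sum_i\langle v-v_i,g_i\rangle\le\frac{\|v-v_1\|^2}{2\eta}+\frac\eta2\sum_i\|g_i\|^2.\tag{5}
$$

This follows by summing $\|v_{i+1}-v\|^2\le\|v_i-v\|^2-2\eta\langle v-v_i,g_i\rangle+\eta^2\|g_i\|^2$.

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Suppress $e$. In case (i), convexity gives

$$
W^\circ(q)-W^\circ(p)\le\widehat W(q)-\widehat W(p)+2\eta\le\langle p-q,u(q)\rangle+2\eta.
$$

In case (ii), with $u=u(q)$, we have $W^\circ(q)\le W^*(u)-\langle q,u\rangle+2\eta$ and $W^\circ(p)\ge W^*(u)-\langle p,u\rangle$. Subtracting gives the claim. ∎

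*Lemma 2.* Apply (5) to the price iterates and divide by $J$. The bound holds for all comparators in $P$ simultaneously, so it holds for $p_{t+1}$. ∎

### A.2 Proof of Proposition 1

Define

$$
S_t=\frac1J\sum_j\big[W^\circ(q_{t,j},e_t)+\langle q_{t,j},a_{t,j}\rangle\big],\qquad U_t=r(x_t,a_t,e_t)+\gamma S_t,\qquad G_t=U_t-V^*(s_t).
$$

By the definition of $\Delta_t$,

$$
G_t+\Delta_t=\gamma\,[S_t-W^*(a_t,e_t)].\tag{6}
$$

**Step 1: an affine upper bound on $V^*$.** Let $(y,b)\in Z(e_t)$. The definition of $W^\circ$ and (2) give, for each $j$,

$$
\begin{aligned}
r(y,b,e_t)+\gamma W^*(b,e_t)&\le r(y,b,e_t)+\gamma\langle q_{t,j},b\rangle+\gamma W^\circ(q_{t,j},e_t)\\
&\le r(x_t,a_{t,j},e_t)+\gamma\langle q_{t,j},a_{t,j}\rangle+\gamma W^\circ(q_{t,j},e_t)+\langle p_{t,j},y-x_t\rangle .
\end{aligned}
$$

Average over $j$, use the concavity of $r$, and take the supremum over $b$. This yields

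$$
V^*(y,e_t)\le U_t+\langle p_t,y-x_t\rangle\quad\text{for all }y\in X.\tag{7}
$$

In particular, $G_t\ge0$.

**Step 2: a recursion.** Let $t<N$ and $\bar p=\mathbf E_tp_{t+1}\in P$. Take the conditional expectation of (7) at time $t+1$, recalling that $x_{t+1}=a_t$:

$$
W^*(y,e_t)\le\mathbf E_tU_{t+1}+\langle\bar p,y-a_t\rangle\quad\text{for all }y\in X.
$$

Hence $W^\circ(\bar p,e_t)\le\mathbf E_tU_{t+1}-\langle\bar p,a_t\rangle$. By (3),

$$
W^\circ(q_{t,j},e_t)\le\mathbf E_tU_{t+1}-\langle\bar p,a_t\rangle+\langle\bar p-q_{t,j},u(q_{t,j},e_t)\rangle+\varepsilon_u(e_t).
$$

Add $\langle q_{t,j},a_{t,j}\rangle$ and average over $j$. Since $a_t$ is the average of the $a_{t,j}$, we get $S_t\le\mathbf E_t[U_{t+1}+\ell_t(u)]+\varepsilon_u(e_t)$. Substituting into (6) and using $W^*(a_t,e_t)=\mathbf E_tV^*(s_{t+1})$ gives

$$
G_t+\Delta_t\le\gamma\,\mathbf E_t[G_{t+1}+\ell_t(u)]+\gamma\,\varepsilon_u(e_t).\tag{8}
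$$

**Step 3: the last period.** Let $h(v)=\max_{p\in P}\langle p,v\rangle$. We claim that

$$
W^*(b,e)-W^*(a,e)\le h(b-a)\quad\text{for all }a,b\in X.\tag{9}
$$

Fix $x\in X$ and $(y,b)\in Z(e)$. By (2), every $q\in P$ satisfies

$$
\max_{a:(x,a)\in Z(e)}\{r(x,a,e)-\gamma\langle q,b-a\rangle\}\ge r(y,b,e)-h(y-x).
$$

The objective is continuous, concave in $a$ and linear in $q$, and both sets are compact and convex. By the minimax theorem, a single feasible $a$ satisfies

$$
r(x,a,e)-\gamma h(b-a)\ge r(y,b,e)-h(y-x).
$$

If a function $W$ obeys (9), it follows that

$$
r(y,b,e)+\gamma W(b,e)\le r(x,a,e)+\gamma W(a,e)+h(y-x).
$$

Taking suprema and then expectations shows that a Bellman update preserves (9). Start value iteration from $W=\langle p_0,\cdot\rangle$ with $p_0\in P$ and pass to the limit. This proves the claim.

By (9), for every $b\in X$,

$$
W^*(b,e_N)-W^*(a_N,e_N)+\langle q_{N,j},a_{N,j}-b\rangle\le2C.
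$$

Thus (6) gives $G_N+\Delta_N\le2\gamma C$. Add this to the sum of (8) over $t<N$ and take expectations. The terms $G_t$ can be dropped because $G_t\ge0$ and $\gamma\le1$. ∎

### A.3 Proof of Theorem 1

*Part (i).* The map $\theta\mapsto\ell_t(u_\theta)$ is affine, with gradient of norm at most $2L$. Step 3 is projected gradient ascent on these maps, run separately for odd and even $t$. Applying (5) to both sequences gives

$$
\sum_{t<N}[\ell_t(u_\theta)-\ell_t(u_t)]\le B^2/\alpha+2\alpha L^2N=2LB\sqrt{2N}.
$$

Lemma 2, with $\Lambda=2L$ and $A=B+D$, gives $\sum_{t<N}\ell_t(u_t)\le2L(B+D)\sqrt N$. Also $2C\le4LD$. These three bounds sum to at most $6L(B+D)\sqrt N$, and Proposition 1 completes the proof.

*Part (ii).* Assume $C>0$; any positive upper bound on $C$ can be used in its place. For $W\in\mathcal F$, let $u_W$ be the target function in Lemma 1(ii). Let $u_t$ be the average of the $u_W$ with weights proportional to $\exp(\eta\sum_{t'}\ell_{t'}(u_W))$, where the sum is over $t'<t$ of the same parity as $t$.

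For gains in an interval of length $R$, exponential weights has regret at most $\ln|\mathcal F|/\eta+\eta R^2T/8$ over $T$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Here $|\ell_t(u_W)|\le2C$ and $\ell_t$ is affine. With $\eta=C^{-1}\sqrt{\ln|\mathcal F|/N}$, the two copies together give

$$
\sum_{t<N}[\ell_t(u_W)-\ell_t(u_t)]\le4C\sqrt{N\ln|\mathcal F|}.
$$

Apply Lemma 2 with $\Lambda=\operatorname{diam}P$, $A=\operatorname{diam}X$ and $J\ge(N\Lambda A/C)^2$, so that $\sum_{t<N}\ell_t(u_t)\le C$. Proposition 1 and Lemma 1(ii) now give the result. ∎

### A.4 Proof of Theorem 2

Let $Z=X\times X$, $e=(i,w)$ and $r(x,a,e)=xw$. The context $i_t$ evolves deterministically. Given the past, $w_{t+1}$ is a sign with mean $\delta\xi_{i_t}$, where the $\xi_i$ are unknown signs. Equation (1) is solved by

$$
W^*(a,e)=\delta\xi_ia+\gamma\delta/(1-\gamma),\qquad\text{so}\qquad\Delta_t=\gamma\delta(1-\xi_{i_t}a_t).
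$$

Draw the $\xi_i$ independently and uniformly.

*Part (i).* Let $i_t$ cycle through $[m]$ and set $\delta=\sqrt{m/(8N)}$. There are $2^m$ possible functions $W^*$. The ideal stock is $\operatorname{sign}(\delta\xi_i-q)$. Give each context the two features $\operatorname{sign}(\pm\delta-q)/\sqrt2$. These realize the ideal stock with $\|\theta\|=\sqrt{2m}$.

At any time $t\le N$, at most $N/m$ observations have depended on $\xi_{i_t}$. Each contributes KL divergence $\delta\ln\frac{1+\delta}{1-\delta}\le4\delta^2$ between the two values of this sign. Pinsker's inequality gives $\mathbf E[\xi_{i_t}a_t]\le\delta\sqrt{2N/m}=1/2$. The expected regret is therefore at least $\gamma\delta N/2\ge\gamma\sqrt{mN}/6$.

*Part (ii).* Let $i_t=t$ and $\delta=\eta$. Then $W^*$ is within $\eta$ of a known constant. Since $a_t$ is independent of $\xi_t$, we have $\mathbf E\Delta_t=\gamma\eta$. ∎

### A.5 Proof of Theorem 3

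Given $c$, take $k$ and $\rho$ from Assumption 2 for a sufficiently large exponent $c'$ that depends only on $c$. Products of sign vectors are coordinatewise, and $\operatorname{avg}$ denotes the mean of the coordinates. Each occurrence of $\nu$ is a fresh vector of independent signs of mean $\rho$.

**Step 1: estimating a mean from XORs.** Let $K$ be a multiple of $k$. For $u\in\{\pm1\}^K$, let $\operatorname{grp}(u)\in\{\pm1\}^{K/k}$ list the products of consecutive groups of $k$ coordinates. Using the real $k$th root, define

$$
R(y)=\big(\Pi_{[-1,1]}[\operatorname{avg}(y)/\rho]\big)^{1/k},\qquad g(u)=\operatorname{avg}(u)-\mathbf E\,R\big(\nu\operatorname{grp}(\pi u)\big),
$$

where $\pi$ is a uniform permutation of the coordinates.

We claim that $\|g\|_\infty\to0$ as $K\to\infty$. Put $\mu=\operatorname{avg}(u)$ and $Y=\nu\operatorname{grp}(\pi u)/\rho$. Sampling at most $2k$ coordinates with or without replacement gives laws within $O(k^2/K)$ in total variation. Thus $\mathbf EY_i=\mu^k+O(k^2/K)$, and $\mathbf EY_iY_j=\mu^{2k}+O(k^2/K)$ for $i\ne j$. As $Y_i^2=\rho^{-2}$, we obtain

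$$
\mathbf E(\operatorname{avg}Y-\mu^k)^2=O\big(k^2/(\rho^2K)\big)
$$

uniformly in $u$. The clipped $k$th root is bounded and uniformly continuous, and it maps $\mu^k$ to $\mu$ because $k$ is odd. This proves the claim. Fix $K$ such that

$$
\|g\|_\infty\le\gamma\rho^3/(6k).\tag{10}
$$

**Step 2: a stable decoder.** Call the $M=2^K$ subsets $b\subseteq[K]$ *blocks*. The Hadamard codeword $\chi(u)\in\{\pm1\}^M$ has entries $\chi_b(u)=\prod_{i\in b}u_i$. For $y\in\{\pm1\}^M$, set $\hat y(u)=\operatorname{avg}(y\chi(u))$. The codewords form an orthogonal basis, so $\sum_u\hat y(u)^2=1$. For $s\in\{\pm1\}^K$, define

$$
F_s(y)=\sum_{u'\in\{\pm1\}^K}g(su')\,\hat y(u')^3 .
$$

The sum of cubes is borrowed from linearity testing (Bellare et al., 1996). Clearly $|F_s|\le\|g\|_\infty$. We need two further properties.

First, if $y$ and $y'$ differ in $j$ coordinates, then $|\hat y-\hat y'|\le2j/M$ everywhere. The inequality $|a^3-b^3|\le\frac32|a-b|(a^2+b^2)$ gives

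$$
|F_s(y)-F_s(y')|\le6\|g\|_\infty\,j/M.\tag{11}
$$

Second, with $\kappa=\mathbf E(\operatorname{avg}\nu)^3$ for $\nu$ of length $M$,

$$
\mathbf E\,F_s(\nu\chi(u))=\kappa\,g(su),\qquad\kappa\ge\rho^3.\tag{12}
$$

Indeed, for $u'\ne u$ the signs $\chi_b(uu')$ sum to zero. The coefficient at $u'$ therefore equals $M^{-1}\sum_b(\nu_b-\rho)\chi_b(uu')$, whose third moment is proportional to $\sum_b\chi_b(uu')^3=0$. The term $u'=u$ contributes $\kappa g(su)$. Finally, $\kappa$ is an average of terms equal to $\rho^3$ or $\rho$.

**Step 3: the instance.** Let $\Omega$ consist of $kM$ positions, with $k$ in each block. The stations are the vectors $\sigma\in\{\pm1\}^\Omega$, so $n=2^{kM}$ does not depend on $m$. Let $\operatorname{par}(\sigma)\in\{\pm1\}^M$ list the products of $\sigma$ within the blocks. A *probe* $\omega$ is an ordered list of $K$ positions in distinct blocks, and $\sigma_\omega\in\{\pm1\}^K$ lists the corresponding entries of $\sigma$.

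Let $T=\lceil(\log_2m)^2\rceil$ and $d=mT$. The parameter is $\theta^*=(z^1,\dots,z^T)$, with each $z^l$ uniform in $\{\pm1\}^m$.

An exogenous state of *level* $l$ displays a fresh uniform map $I:\Omega\to[m]$. Its hidden vector is $v=z^l\circ I\in\{\pm1\}^\Omega$. The process starts at level 1. From level $l<T$, it draws a uniform probe $\omega$ and takes one of two branches with equal probability.

- It enters a *payment state* displaying $\omega$ and $y=\nu\operatorname{grp}(v_\omega)$.
- It enters level $l+1$, with a fresh map $I'$ and hidden vector $v'$. This state also displays $\omega$ and $y=\nu\,\chi(v_\omega)\operatorname{par}(v')$.

From level $T$ the process enters a *disclosure state* displaying $v$. After a payment or disclosure it returns to level 1.

All moves are allowed. The table gives their rewards and the optimal values that we claim. In each row, $\omega$, $y$ and $v$ belong to the current state.

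| State $e$ | $c(\sigma,\tau,e)$ | $W^*(\tau,e)$ | $V^*(\sigma,e)$ |
|---|---|---|---|
| Level 1 | $-\gamma$ | $\operatorname{avg}(\tau v)$ | $0$ |
| Level $\ge2$ | $\frac2\kappa F_{\sigma_\omega}(y\operatorname{par}\tau)-\gamma$ | $\operatorname{avg}(\tau v)$ | $\frac2\kappa F_{\sigma_\omega}(y\operatorname{par}v)$ |
| Payment | $2R(y\operatorname{grp}\sigma_\omega)$ | $0$ | $2R(y\operatorname{grp}\sigma_\omega)$ |
| Disclosure | $\operatorname{avg}(\sigma v)$ | $0$ | $\operatorname{avg}(\sigma v)$ |

The rewards lie in $[-2,2]$ and use only displayed information. At level $l$, let $\phi(\tau,e)$ be the average over $i\in\Omega$ of $\tau_i$ times the unit vector indexed by $(l,I(i))$. At other states let $\phi=0$. The claimed $W^*$ then satisfies (4).

**Step 4: the Bellman equations.** We first check that $V^*(\sigma,e)=\max_\tau\{c(\sigma,\tau,e)+\gamma W^*(\tau,e)\}$. Only the second row needs an argument. If $\tau$ differs from $v$ in $j$ positions, then $\gamma W^*$ falls by $2\gamma j/(kM)$. At most $j$ block parities change, so by (10)–(12) the reward rises by at most

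$$
12\|g\|_\infty\, j/(\kappa M)\le2\gamma j/(kM).
$$

Thus $\tau=v$ is optimal, and it gives the stated value.

Next we check that $W^*(\sigma,e)=\mathbf E[V^*(\sigma,e')\mid e]$. This is immediate at level $T$ and at payment and disclosure states. At a level $l<T$, put $u=(\sigma v)_\omega$. The law of $\omega$ is invariant under reordering, so the payment branch has expected value

$$
2\,\mathbf E\,R(\nu\operatorname{grp}u)=2\,\mathbf E[\operatorname{avg}(u)-g(u)].
$$

By (12), the other branch has expected value

$$
\tfrac2\kappa\,\mathbf E\,F_{\sigma_\omega}(\nu\chi(v_\omega))=2\,\mathbf E\,g(u).
$$

Their average is $\mathbf E\operatorname{avg}(u)=\operatorname{avg}(\sigma v)$, because each entry of $\omega$ is uniform on $\Omega$. By uniqueness of the solution of (1), the table is correct.

**Step 5: low regret predicts XORs.** Set $\epsilon=\gamma/(6k)$. Suppose an algorithm running in time $d^c$ has $\mathbf E\,\mathrm{Reg}_N\le\epsilon N$. Necessarily $N\le d^c$.

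Attach to each visit to level 1 the labels $y=\nu\operatorname{par}(v)$, and withhold them from the algorithm. Define a statistic $\Xi$ by choosing a uniform time $t\le N$ and a uniform block $b$. If $e_t$ has level 1, draw $\tau\sim a_t$ and set $\Xi=y_b\operatorname{par}(\tau)_b$. Otherwise set $\Xi=0$.

At level 1, let $\bar j$ be the expected Hamming distance between $\tau\sim a_t$ and $v$. The table gives $\Delta_t=2\gamma\bar j/(kM)$. Hence the conditional mean of $\Xi$ is at least

$$
\rho(1-2\bar j/M)=\rho(1-k\Delta_t/\gamma).
$$

The times between visits to level 1 are i.i.d. with mean at most 3. By Wald's identity, the expected number of visits by time $N$ is at least $N/3$. Therefore

$$
\mathbf E\,\Xi\ge\rho\,(1/3-k\epsilon/\gamma)=\rho/6.
$$

Now redefine $\Xi$ to be zero if level $T$ is reached by time $N$. This event has probability at most $N2^{1-T}=o(1)$.

**Step 6: the reduction.** By the *labels of level $l$* we mean the vectors $y$ of the level-$l$ states, including the withheld ones when $l=1$, and of the payment states that directly follow them. Let $\mathcal H_l$ be the experiment in which the labels of all levels above $l$ are replaced by independent uniform signs.

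In $\mathcal H_{T-1}$ we have $\mathbf E\Xi\ge\rho/6-o(1)$. In $\mathcal H_0$ the withheld labels are independent of everything else, so $\mathbf E\Xi=0$. For some $l\in[T-1]$, the means in $\mathcal H_l$ and $\mathcal H_{l-1}$ therefore differ by at least $\rho/(7T)$.

We simulate these two experiments from a list of samples that are either noisy XORs of $z^l$ or null. Draw $z^1,\dots,z^{l-1}$, the branch choices and the probes in advance. All levels other than $l$ can then be generated directly: lower levels use known secrets, and higher levels have uniform labels.

Each visit to level $l$ uses one sample per block $b$. Its tuple defines $I$ on that block. Its label $\lambda_b$ defines $y_b=\chi_b(u)\lambda_b$, where $u$ is the probed vector of the preceding level and is computed from $z^{l-1}$. When $l=1$ we set $y_b=\lambda_b$. The samples are chosen as follows.

- If the visit is followed by level $l+1$, use the next $M$ samples.
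- If it is followed by a payment with probe $\omega$, first take $K/k$ samples. Their concatenated tuples prescribe $I$ on $\omega$, and their labels form the payment vector. Each block now has at most one prescribed index. For each block, read new samples until one has the prescribed index, if any, in the required position.

In both cases $I$ is uniform and all noise signs are independent. Noisy XOR samples thus produce $\mathcal H_l$, and null samples produce $\mathcal H_{l-1}$. We stop each search after $m^2$ samples, which causes failure with probability at most $e^{-m}$ per search.

The simulation reads $O(Nm^2)$ samples. Its circuit size is polynomial in $m$, with an exponent depending only on $c$; the constants $k$, $K$ and $n$ affect only the leading factor. The size is therefore at most $m^{c'}$ for large $m$. Accepting with probability $(1+\Xi)/2$ gives advantage at least $\rho/(15T)>1/m$, and the internal randomness can be fixed without reducing it. This contradicts Assumption 2. ∎

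### A.6 Proof of Theorem 4

Take $P=[-H,H]^n$, and choose an even $k=O(H\log2n)$ with $n\gamma^k\le1/2$. Define

$$
\Phi_e(q)=\sum_\sigma\big(q(\sigma)-W^*(\sigma,e)\big)^k,\qquad u^*(q,e)=-\nabla\Phi_e(q).
$$

Coordinate $\sigma$ of $u^*$ equals $k\langle(\phi(\sigma,e),-q(\sigma)),(\theta^*,1)\rangle^{k-1}$. So $u^*$ is linear in the tensor $(\theta^*,1)^{\otimes(k-1)}$, with known features of dimension $(d+1)^{k-1}$. After rescaling the features to have operator norm at most one, the weights have norm $(n(B+H))^{O(k)}$.

Run Algorithm 1 with these features, omitting $a_{t,j}$ from the price update and from the definition of $\ell_t$. The two applications of (5), to prices and to weights, are unchanged. They give

$$
\sum_{t<N}\ell_t(u^*)\le(n(B+H))^{O(k)}\sqrt N.
$$

Let $\bar\Phi_t=\frac1J\sum_j\Phi_{e_t}(q_{t,j})$ and $\bar p=\mathbf E_tp_{t+1}$. Convexity of $\Phi_{e_t}$ gives

$$
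\bar\Phi_t\le\Phi_{e_t}(\bar p)+\mathbf E_t\ell_t(u^*).
$$

By the form of Solve in Example 1,

$$
|p_{t+1,j}(\sigma)-V^*(\sigma,e_{t+1})|\le\gamma\|q_{t+1,j}-W^*(\cdot,e_{t+1})\|_\infty.
$$

Jensen's inequality then yields $\Phi_{e_t}(\bar p)\le n\gamma^k\,\mathbf E_t\bar\Phi_{t+1}\le\frac12\mathbf E_t\bar\Phi_{t+1}$. Summing over $t<N$ and using $\bar\Phi_N\le n(2H)^k$, we get

$$
\sum_{t\le N}\mathbf E\bar\Phi_t\le A\sqrt N,\qquad A=(n(B+H))^{O(k)}.
$$

The action $a_{t,j}$ is greedy for $q_{t,j}$, so it loses at most $2\|q_{t,j}-W^*(\cdot,e_t)\|_\infty$. Since $Q^*$ is concave in the action, $\Delta_t\le2\bar\Phi_t^{1/k}$. One more application of Jensen's inequality gives

$$
\mathbf E\,\mathrm{Reg}_N/N\le2\big(A/\sqrt N\big)^{1/k}.
$$

This is at most $\epsilon$ for $N=\lceil A^2(2/\epsilon)^{2k}\rceil$. The running time is polynomial in $N$, $n$ and $(d+1)^k$. ∎
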